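\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cI}{\mathcal I}
\newcommand{\ee}{\mathrm e}
\newcommand{\Ex}{\mathbb E}

\title{Rateless coding with complementary delivery\\ and a two-sided Kraft inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In complementary delivery, one encoder sees two correlated messages and serves two decoders, each of which holds one message and wants the other. We study how much the decoders lose by sharing an encoder, for lossless coding over finite alphabets. With fixed-length codes they lose nothing: one code gives each decoder exactly the error probability of its best private code. For zero-error variable-length coding, we let each decoder stop reading a common bit stream at its own time. One stream can realize any two assignments of lengths whose largest Kraft sums add up to at most $1$, so any two conditional prefix codes can be merged at a cost of one bit each. Examples over large alphabets show that no pair of bounds with a larger sum suffices. If all lengths lie between $\frac12\log L+6\log(1/\delta)+30$ and $L$, however, both Kraft sums may be $1-\delta$, and the term $\frac12\log L$ is optimal. For memoryless sources we also determine the exponent of correct decoding, which Kimura, Uyematsu and Kuzuoka left open.
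\end{abstract}

\section{Introduction}

Since the work of Slepian and Wolf \cite{SW}, many networks have been found in which side information lowers the coding rate to a conditional entropy. One of them is the complementary delivery system, the two-user case of the satellite problem of Wyner, Wolf and Willems \cite{WWW}. Its encoder observes $(X^n,Y^n)$. Decoder 1 holds $Y^n$ and wants $X^n$, while decoder 2 holds $X^n$ and wants $Y^n$. The optimal rate is $\max\{H(X|Y),H(Y|X)\}$. Kimura, Uyematsu and Kuzuoka \cite{KUK} attained it universally, with the optimal error exponent, by coloring the edges of one bipartite graph for each joint type. Later papers treated more decoders \cite{KUKW}, constructions from Slepian--Wolf codes \cite{KKU}, and zero-error function computation \cite{RD}.

The bounds in \cite{KUK} are accurate to $O(\log n)$ bits, and both decoders read the whole codeword. We ask how far they can be improved. No decoder can do better than it would with an encoder of its own, so we compare each decoder with that benchmark, at a fixed block length. The results are as follows.

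\begin{enumerate}
\item For fixed-length codes, both benchmarks are met exactly (Theorem \ref{th:ff}). For memoryless sources, the converse bound of \cite{KUK} on the exponent of correct decoding is attained universally (Theorem \ref{th:exp}).
\item For zero-error variable-length codes with separate stopping times, Kraft sums at most $\gamma_1$ for decoder 1 and $\gamma_2$ for decoder 2 guarantee a common stream, over all finite alphabets, if and only if $\gamma_1+\gamma_2\le1$ (Theorems \ref{th:kraft} and \ref{th:conv}). This is the main result. It implies that the worst-case pointwise redundancy is two bits, where a single decoder needs one.
\item The extra bit is caused by short codewords. If the lengths are at most $L$, the loss can occur in full when the shortest length is $\frac12\log L$. It tends to zero, in terms of Kraft sums, as the shortest length grows beyond that value (Theorem \ref{th:long}). Hence, for a fixed memoryless source with positive conditional entropies, both decoders attain their Huffman expected lengths within $o(1)$ bits per block.
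\end{enumerate}

Section \ref{sec:pre} fixes notation, and Section \ref{sec:prev} reviews earlier work. Sections \ref{sec:con} and \ref{sec:thm} construct and analyze fixed-length codes. Section \ref{sec:var} treats variable-length codes, and Section \ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic definitions}

Logarithms are to base 2, and $\ee$ is Euler's number. We write $\cI_M=\{1,\dots,M\}$ and $|a|^+=\max\{a,0\}$. The first $k$ symbols of a string $z$ form its \emph{$k$-prefix} $z|_k$.

A \emph{table} is a finite set $E$ of pairs $c=(x,y)$, called \emph{cells}. The cells with a given $y$ form a \emph{column}, or \emph{$1$-line}. Those with a given $x$ form a \emph{row}, or \emph{$2$-line}. Thus decoder $j$ knows a $j$-line and must identify a cell in it.

A \emph{source} is a probability distribution $P$ on a table. On its support we put
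\[
\imath_1(x,y)=-\log P(x|y),\qquad \imath_2(x,y)=-\log P(y|x).
\]
A discrete memoryless source (DMS) with generic distribution $P$ on $\cX\times\cY$ gives, at block length $n$, the source $P^n$ on $\cX^n\times\cY^n$. A code is \emph{universal} if it does not depend on $P$.

\subsection{Types of sequences}

For a distribution $Q$ on $\cX\times\cY$, let $H_1(Q)$ and $H_2(Q)$ be the values of $H(X|Y)$ and $H(Y|X)$ under $Q$. If $Q$ is a joint type, the pairs of sequences of type $Q$ form a table $T_Q$, all of whose $j$-lines have the same size $\Delta_j(Q)$. Put
\[
H_0=\max\{H_1,H_2\},\qquad \Delta_0=\max\{\Delta_1,\Delta_2\},\qquad \tau=(n+1)^{|\cX||\cY|}.
\]

\begin{lemma}[{\cite[Chapter 2]{CK}}]\label{lem:types}
There are at most $\tau$ joint types. For each of them and for $j=0,1,2$,
\begin{gather*}
\tau^{-1}2^{nH_j(Q)}\le\Delta_j(Q)\le2^{nH_j(Q)},\\
\tau^{-1}2^{-nD(Q\|P)}\le P^n(T_Q)\le2^{-nD(Q\|P)}.
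\end{gather*}
\end{lemma}

\subsection{Combinatorial tools}

\begin{lemma}[K\"onig \cite{Konig}]\label{lem:konig}
The edges of a bipartite graph of maximum degree at most $M$ can be colored with $M$ colors so that edges sharing a vertex have different colors.
\end{lemma}

\begin{lemma}[Chernoff bound and local lemma; see \cite{AS}]\label{lem:prob}\mbox{}
\begin{enumerate}
\item[(a)] If $Z$ is a sum of independent $[0,1]$-valued variables and $\Ex Z\le\mu$, then $\Pr\{Z\ge\mu+\lambda\}\le\ee^{-\lambda^2/(2\mu+\lambda)}$ for $\lambda>0$.
\item[(b)] Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $N$ of the events, itself included. If $\ee pN\le1$, then with positive probability none of them occurs.
\end{enumerate}
\end{lemma}

\section{Previous results}\label{sec:prev}

\begin{definition}[FF-CD code \cite{KUK}]
A fixed-to-fixed length complementary delivery code of size $M$ consists of an encoder $E\to\cI_M$ and two decoders. Decoder $j$ estimates the cell from its $j$-line and the codeword. We denote its error probability by $\varepsilon_j$ and put $p_j=1-\varepsilon_j$. The probability that both decoders are correct is $p_0$.
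\end{definition}

Decoder $j$ can be correct on at most $M$ cells of each $j$-line. Hence $\varepsilon_j\ge\varepsilon_j^*(M)$, where $\varepsilon_j^*(M)$ is the probability left after the $M$ most probable cells of every $j$-line are removed. This is the optimum for one decoder whose side information is known to the encoder. See \cite{GK} for that problem.

For a DMS and $j=0,1,2$, define
\[
G_j(R)=\min_Q\bigl\{D(Q\|P)+|H_j(Q)-R|^+\bigr\}.
\]
Theorems 4 and 5 of \cite{KUK} place the best exponent of $p_0$ at rate $R$ between
\begin{equation}\label{eq:gap}
G_0(R)\qquad\text{and}\qquad\min\{D(Q\|P):H_0(Q)\le R\}.
\end{equation}
The same pair of bounds appears in \cite{KUKW}. These theorems are written for $1-(\varepsilon_1+\varepsilon_2)$. That quantity tends to $-1$ when $R$ is below both conditional entropies, so we read them as statements about $p_0$, which is what their proofs bound.

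The closest results on variable lengths come from algorithmic information theory. Bennett et al.\ \cite{BGLVZ} used a greedy edge coloring to show that programs for the two directions between $x$ and $y$ can overlap maximally, up to a logarithmic term. Bauwens and Shen \cite{BS} and Bauwens \cite{Bau} studied a single self-delimiting program for both directions. They showed that a constant overhead is impossible in general, but is possible when the distance is large enough compared with the logarithm of the string length. Their problem is harder than ours in that the lengths are revealed gradually. Here the lengths are known in advance, each decoder has its own length, and we seek the exact constants.

\section{Code construction}\label{sec:con}

We apply K\"onig's theorem to short runs of cells rather than to whole lines. Splitting vertices in this way is a standard device for equitable colorings \cite{dW}.

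\begin{lemma}\label{lem:split}
Let every row and every column of a table be partitioned into linearly ordered \emph{groups}, and let $M\ge1$. Each cell $c$ can be given an infinite string $\psi(c)$ over $\cI_M$ so that, for every $k\ge0$, the first $M^k$ cells of every group have distinct $k$-prefixes.
\end{lemma}

\begin{proof}
Suppose the first $k-1$ symbols have been defined. In each group, take the cells with a given $(k-1)$-prefix and cut them, in order, into runs of $M$ cells. The last run may be shorter. Every cell lies in one row run and one column run. The cells are therefore the edges of a bipartite graph on the runs, with maximum degree at most $M$. Let the $k$-th symbol be the color given by Lemma \ref{lem:konig}.

We claim that at most $\lceil N/M^k\rceil$ of the first $N$ cells of a group share a $k$-prefix. This is clear for $k=0$. Among these $N$ cells, those with a given $(k-1)$-prefix form an initial segment of all cells of the group with that prefix. By induction they meet at most $\lceil\lceil N/M^{k-1}\rceil/M\rceil=\lceil N/M^k\rceil$ runs, and each run uses a color at most once. This proves the claim. Now take $N=M^k$.
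\end{proof}

Given an order on each line, we obtain the following code.

\medskip\noindent
[Encoding]
\begin{enumerate}
\item Apply Lemma \ref{lem:split} with each line as one group.
\item For the cell $c$, send the first symbol of $\psi(c)$.
\end{enumerate}
[Decoding]\\
Decoder $j$ looks among the first $M$ cells of its line for the one with the received symbol. If there is none, its output is arbitrary.

\medskip
Each decoder is then correct on the first $M$ cells of each of its lines, however the orders were chosen.

\section{Coding theorems}\label{sec:thm}

\begin{theorem}\label{th:ff}
For every source and every $M$, some FF-CD code of size $M$ has
\[
\varepsilon_1=\varepsilon_1^*(M)\quad\text{and}\quad\varepsilon_2=\varepsilon_2^*(M).
\]
There is also a single encoder into binary streams such that, for every $j$ and $k$, decoder $j$ attains $\varepsilon_j^*(2^k)$ from the first $k$ bits.
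\end{theorem}

\begin{proof}
Order every line by nonincreasing probability and use the code of Section \ref{sec:con}. For the second assertion, send all of $\psi(c)$ from Lemma \ref{lem:split} with $M=2$.
\end{proof}

A different choice of orders gives a universal code and closes the gap \eqref{eq:gap}.

\begin{theorem}\label{th:exp}
For every $R>0$ there are universal FF-CD codes of size $M=\lceil2^{nR}\rceil$ such that, for every DMS,
\[
\lim_{n\to\infty}-\frac1n\log p_j=G_j(R),\qquad j=0,1,2.
\]
No sequence of codes of this size has a smaller exponent for any $j$.
\end{theorem}

\begin{proof}
As in \cite{KUK}, color each $T_Q$ with $\Delta_0(Q)$ colors so that no line repeats a color. Number the colors in order of nonincreasing frequency. Let $m=\lfloor M/\tau\rfloor$. In each line of $\cX^n\times\cY^n$, select from every type the $m$ cells of lowest color, or all its cells if there are fewer. This selects at most $M$ cells per line. Put them first and apply Section \ref{sec:con}.

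For $j=1,2$, decoder $j$ is correct on at least a fraction $\min\{1,m/\Delta_j(Q)\}$ of $T_Q$. A cell of color at most $m$ is selected in both of its lines. Such cells make up at least a fraction $\min\{1,m/\Delta_0(Q)\}$ of $T_Q$. Conversely, in any code, decoder $j$ is correct on at most $M$ cells of each $j$-line. Thus, for $j=0,1,2$,
\[
\sum_QP^n(T_Q)\min\Bigl\{1,\frac m{\Delta_j(Q)}\Bigr\}\le p_j\le
\sum_QP^n(T_Q)\min\Bigl\{1,\frac M{\Delta_j(Q)}\Bigr\},
\]
and the right inequality holds for every code.

By Lemma \ref{lem:types}, for large $n$ both sums are within a polynomial factor of the maximum of $2^{-n(D(Q\|P)+|H_j(Q)-R|^+)}$ over types $Q$. The exponent is continuous on the distributions supported within the support of $P$, and types become dense among them. The theorem follows.
\end{proof}

The two quantities in \eqref{eq:gap} can differ. Let $P(0,0)=\frac12$ and $P(0,1)=P(1,0)=\frac14$. As $R\to0$, the second quantity tends to $1$. The distribution $Q=(\frac35,\frac15,\frac15)$ on the same three cells gives $G_0(R)\le\log\frac85<0.68$.

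\section{Variable-length coding}\label{sec:var}

A decoder in Theorem \ref{th:ff} cannot tell whether it has read enough bits. We now require each decoder to stop by itself and never to err. Whenever a source is given, the table is its support.

\subsection{Formulation}

\begin{definition}[Rateless CD code]
Let $l_1,l_2$ be functions from a table $E$ to the nonnegative integers. A \emph{rateless code} with these lengths is a map $\varphi:E\to\{0,1\}^\infty$ such that, for $j=1,2$ and distinct cells $c,c'$ of a $j$-line, $\varphi(c)|_{l_j(c)}$ is not a prefix of $\varphi(c')$. If such a code exists, the pair $(l_1,l_2)$ is \emph{realizable}.
\end{definition}

Equivalently, the words $\varphi(c)|_{l_j(c)}$ form a prefix code on each $j$-line. Streams that receivers read to different depths were studied, with a positive error probability, by Feder and Shulman \cite{FS}.

\begin{definition}[Kraft sums]
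For $j=1,2$, let $K_j$ be the maximum of $\sum_{c\in v}2^{-l_j(c)}$ over all $j$-lines $v$.
\end{definition}

By Kraft's inequality, decoder $j$ alone can be served with lengths $l_j$ if and only if $K_j\le1$.

The variable-length codes of \cite{KUK} are rateless codes with $l_1=l_2=l$. This restriction is costly even when $H(X|Y)=H(Y|X)=H$. Kraft's inequality gives $\Ex\,2^{\imath_j-l}\le1$, so $\Ex\,2^{\max\{\imath_1,\imath_2\}-l}\le2$. Jensen's inequality then gives $\Ex\,l\ge\Ex\max\{\imath_1,\imath_2\}-1$. For a DMS, the central limit theorem turns this into
\[
\Ex\,l\ge nH+\sigma\sqrt{n/2\pi}-o(\sqrt n),
\]
where $\sigma^2$ is the variance of $\log(P_X(X)/P_Y(Y))$. Separate stopping times will remove the $\sqrt n$ term.

\subsection{Code construction}

Order each $j$-line by nondecreasing $l_j$, breaking ties arbitrarily. Write $c'<_jc$ if $c'$ precedes $c$ in a $j$-line. Put $w_j(c)=2^{-l_j(c)}$, and for $S\subseteq E$ let
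\[
W_j(S,c)=\sum_{c'\in S,\ c'<_jc}w_j(c'),\qquad W(S,c)=W_1(S,c)+W_2(S,c).
\]
The predecessors of $c$ exclude a set of streams of measure at most $W(E,c)$. If one order of the whole table extends both $<_1$ and $<_2$, as can be arranged when $l_1=l_2$, streams can therefore be chosen greedily whenever $W(E,c)<1$ for all $c$. In general the two orders form cycles, and there may be no cell to start from.

We instead choose one bit for all cells at a time. The outline follows Galvin's proof of the list edge coloring theorem for bipartite graphs \cite{Galvin}, with the next lemma in place of the stable marriage theorem \cite{GS}. The use of a monotone map is borrowed from the fixed-point approach to stable matchings \cite{Fleiner}.

\begin{lemma}\label{lem:fix}
For every table $E$, all lengths $l_1,l_2$ and every real $\theta$, there is a set $S\subseteq E$ such that, for all $c\in E$,
\[
c\in S\iff W(S,c)<\theta.
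\]
\end{lemma}

\begin{proof}
If $c'<_jc$, then $w_j(c')$ is an integer multiple of $w_j(c)$. Define a \emph{state} to be a pair $a=(a_1,a_2)$ of functions on $E$ with
\[
a_j(c)\in\{0,\,w_j(c),\,2w_j(c),\,\dots,\,W_j(E,c)\}.
\]
Let $\chi_a(c)=1$ if $a_1(c)+a_2(c)<\theta$, and $\chi_a(c)=0$ otherwise. Define $Fa$ as follows. If $c$ is first in its $j$-line, then $(Fa)_j(c)=0$. If $f$ is the immediate predecessor of $c$ in that line, then
\[
(Fa)_j(c)=a_j(f)+w_j(f)\chi_a(f).
\]
This value is a multiple of $w_j(c)$ and is at most $W_j(E,c)$. So $Fa$ is a state.

Write $a\preceq b$ if $a_1\le b_1$ and $a_2\ge b_2$ at every cell. We show that $a\preceq b$ implies $Fa\preceq Fb$. Let $f$ immediately precede $c$ in a column.
\begin{itemize}
\item If $a_1(f)<b_1(f)$, the difference is at least $w_1(f)$. Hence $(Fa)_1(c)\le b_1(f)\le(Fb)_1(c)$.
\item If $a_1(f)=b_1(f)$, then $a_2(f)\ge b_2(f)$ gives $\chi_a(f)\le\chi_b(f)$. Again $(Fa)_1(c)\le(Fb)_1(c)$.
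\end{itemize}
Exchanging rows with columns and $a$ with $b$ gives $(Fa)_2\ge(Fb)_2$.

There are finitely many states, and there is a least one, with $a_1=0$ and $a_2=W_2(E,\cdot)$. The iterates of $F$ from this state increase, so they reach a fixed point $a$. Let $S=\{c:\chi_a(c)=1\}$. Induction along each $j$-line shows that $a_j(c)=W_j(S,c)$. The definition of $\chi_a$ now gives the assertion.
\end{proof}

\noindent
[Encoding]
\begin{enumerate}
\item Attach the table $E$ to the empty string.
\item Given the table $E_u$ attached to a binary string $u$, apply Lemma \ref{lem:fix} to $E_u$, with the inherited orders and $\theta=2^{-|u|-1}$. Put $E_{u0}=S$ and $E_{u1}=E_u\setminus S$.
\item Let $\varphi(c)$ be the stream whose prefixes are the strings $u$ with $c\in E_u$.
\end{enumerate}
[Decoding]\\
Decoder $j$ reads until the received bits equal $\varphi(c)|_{l_j(c)}$ for a cell $c$ of its line, and outputs $c$.

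\subsection{Coding theorems}

\begin{theorem}[Two-sided Kraft inequality]\label{th:kraft}
If $W(E,c)<1$ for every cell $c$, then $(l_1,l_2)$ is realizable. In particular, it is realizable whenever
\[
K_1+K_2\le1.
\]
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:inv}
W(E_u,c)<2^{-|u|}\qquad\text{for all $u$ and all }c\in E_u.
\end{equation}
For the empty string this is the hypothesis. Suppose it holds for $u$. Lemma \ref{lem:fix} gives it directly for $u0$. For $c\in E_{u1}$, the lemma gives $W(E_{u0},c)\ge2^{-|u|-1}$, and so
\[
W(E_{u1},c)=W(E_u,c)-W(E_{u0},c)<2^{-|u|-1}.
\]
This proves \eqref{eq:inv}.

Now let $c'<_jc$ and $u=\varphi(c')|_{l_j(c')}$. If $c$ belonged to $E_u$, we would have $W(E_u,c)\ge w_j(c')=2^{-|u|}$, contrary to \eqref{eq:inv}. So $\varphi(c)$ and $\varphi(c')$ differ within their first $l_j(c')=\min\{l_j(c),l_j(c')\}$ bits, as required.

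The last assertion holds because $W_j(E,c)\le K_j-w_j(c)<K_j$.
\end{proof}

The following converse shows that no point can be added to the region $K_1+K_2\le1$.

\begin{theorem}\label{th:conv}\mbox{}
\begin{enumerate}
\item[(a)] Let $\gamma_1,\gamma_2\in(0,1]$ and $\gamma_1+\gamma_2>1$. For every sufficiently large integer $l$, there is a table with a nonrealizable pair $(l_1,l_2)$ such that $K_1\le\gamma_1$, $K_2\le\gamma_2$, and every length is $l$ or $4^l$.
\item[(b)] For every $\gamma>\frac12$, there is a table with a nonrealizable pair such that $l_1=l_2$ and $K_1,K_2\le\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $M=2^l$, $A=\lceil\gamma_1M\rceil-3$ and $B=\lceil\gamma_2M\rceil-3$. For large $l$, we have $A,B\ge1$ and
\begin{equation}\label{eq:AB}
A+1<\gamma_1M,\qquad B<\gamma_2M,\qquad A+B>M.
\end{equation}
The table has $N=B\binom MA$ columns and two kinds of cells. Each column has $A$ \emph{private} cells, each alone in its row. In addition, for every set of $B$ columns there is one row, which has a \emph{shared} cell in each of those columns.

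Let $l_1=l$ on private cells, $l_1=4^l=M^2$ on shared cells, and $l_2=l$ everywhere. Since $B\le M-3$, the number of shared cells in a column is at most
\[
\binom NB\le\Bigl(\frac{\ee N}B\Bigr)^B\le2^{(M+2)(M-3)}\le2^{M^2-l}.
\]
Therefore $K_1\le(A+1)/M<\gamma_1$ and $K_2=B/M<\gamma_2$.

We prove a slightly stronger statement than is needed:
\begin{quote}
$(*)$ No rateless code on this table has $l_1\le l$ on all private cells and $l_2\le l$ on all shared cells.
\end{quote}
Suppose there is one. Let $O_y$ be the set of $l$-prefixes of the streams of the private cells in column $y$. The $l$-prefix of a private cell occurs nowhere else in its column. So $|O_y|=A$, and every shared cell of that column has its $l$-prefix outside $O_y$.

There are only $\binom MA$ possible sets $O_y$. Hence some $B$ columns have the same set $O$. In the row belonging to these columns, the $B$ cells have distinct $l$-prefixes, all outside $O$. Thus $A+B\le M$, contrary to \eqref{eq:AB}.

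(b) Let $B=2^{l-1}+1$. Take rows $x_0,\dots,x_B$ and columns $y_0,\dots,y_B,y_*$. For $0\le i\le B$, the cell $(x_i,y_i)$ has length $1$. For $1\le i\le B$, the cell $(x_i,y_0)$ has length $2l$ and the cell $(x_i,y_*)$ has length $l$. There are no other cells. Every Kraft sum is at most $\frac12+2^{1-l}$, which is below $\gamma$ for large $l$.

Suppose a code exists. By symmetry, let the stream of $(x_0,y_0)$ begin with $0$. For each $i\ge1$, the stream of $(x_i,y_0)$ must then begin with $1$. So that of $(x_i,y_i)$ begins with $0$, and that of $(x_i,y_*)$ begins with $1$. Column $y_*$ thus needs $2^{l-1}+1$ distinct words of length $l$ beginning with $1$, which is impossible.
\end{proof}

Together, the two theorems determine the worst-case pointwise redundancy.

\begin{corollary}\label{cor:red}\mbox{}
\begin{enumerate}
\item[(a)] If $l_1$ and $l_2$ are the lengths of prefix codes for the two decoders separately, then $(l_1+1,l_2+1)$ is realizable.
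\item[(b)] Let $\rho_1,\rho_2$ be real. Every source has a rateless code with $l_1\le\imath_1+\rho_1$ and $l_2\le\imath_2+\rho_2$ if and only if
\[
2^{-\rho_1}+2^{-\rho_2}\le\tfrac12.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) holds because both Kraft sums become at most $\frac12$. For (b), put $\gamma_j=2^{1-\rho_j}$. If $\gamma_1+\gamma_2\le1$, apply Theorem \ref{th:kraft} to $l_j=\lceil\imath_j+\rho_j-1\rceil$, for which $K_j\le\gamma_j$.

Suppose $\gamma_1+\gamma_2>1$. If some $\rho_j$ is below $1$, raise it to $1$. This weakens the requirement and keeps $\gamma_1+\gamma_2>1$. Take the table of Theorem \ref{th:conv}(a), and choose the column uniformly. Given the column, let each private cell have probability $1/(A+1)$, and spread the rest evenly over the shared cells. By symmetry, the $B$ shared cells of a row are equally likely. By \eqref{eq:AB},
\begin{align*}
\imath_1+\rho_1&=\log(A+1)+\rho_1<l+1&&\text{on private cells},\\
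\imath_2+\rho_2&=\log B+\rho_2<l+1&&\text{on shared cells}.
\end{align*}
Lengths are integers, so the required code would contradict $(*)$.
\end{proof}

In part (a), the two codes need not come from one joint distribution, and the merged code depends only on their lengths. Any two universal conditional prefix codes therefore merge into a universal rateless code, and every upper bound on their lengths is kept to within one bit. For example,
\[
l_j=\lceil nH_j(Q)+\log\tau\rceil+1\qquad\text{on }T_Q
\]
is realizable by Lemma \ref{lem:types}. Each decoder then reads, almost surely, at the asymptotic rate of its own conditional entropy.

In Theorem \ref{th:conv}(a), the longest length is $L=4^l$ and the shortest is $\frac12\log L$. The next theorem shows that this relation is extremal, up to an additive constant that depends on the slack in the Kraft sums.

\begin{theorem}\label{th:long}
Let $0<\delta<1$ and $K_1,K_2\le1-\delta$. Suppose that all lengths lie between the positive integers $l$ and $L$, where
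\[
l\ge\tfrac12\log L+6\log(1/\delta)+30.
\]
Then $(l_1,l_2)$ is realizable.
\end{theorem}

The proof is given in the Appendix. For memoryless sources, it removes the extra bit from the expected lengths.

\begin{corollary}\label{cor:dms}
Fix a DMS with $H(X|Y)>0$ and $H(Y|X)>0$. Let $\lambda_j(n)$ be the least expected length at block length $n$ when decoder $j$ alone is served, with one prefix code per line. There are rateless codes with
\[
\Ex\,l_1=\lambda_1(n)+o(1)\quad\text{and}\quad\Ex\,l_2=\lambda_2(n)+o(1).
\]
\end{corollary}

\begin{proof}
Clearly $\Ex\,l_j\ge\lambda_j(n)$ for every rateless code. Let $n$ be large, $\delta=1/n$ and $l=\lceil\sqrt n\rceil$. Start from optimal lengths for each decoder. Raise those below $l$ to $l$, and lower those above $n^2$ to $n^2$. The table has $2^{O(n)}$ cells, so every Kraft sum is now at most $1+\delta$.

Fewer than $2^l$ cells of a line were raised. Hence $\Ex\,l_1$ grew by at most
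\[
l\,2^l\Bigl(\sum_{y\in\cY}\max_{x\in\cX}P(x,y)\Bigr)^n.
\]
This tends to $0$, because $H(X|Y)>0$ makes the sum less than $1$. The same argument applies to $l_2$.

Consider a line whose Kraft sum exceeds $1-\delta$. Its terms are at most $2^{-l}\le\delta$. It therefore contains $\lfloor(n-1)/5\rfloor$ disjoint sets, each with Kraft sum between $4\delta$ and $5\delta$. Add one bit to the lengths in the least probable set. The Kraft sum of the line falls to at most $1-\delta$. Doing this in all such lines costs $O(1/n)$ in expected length. Theorem \ref{th:long} now applies with $L=n^2+1$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For two decoders, sharing an encoder costs nothing in fixed-length coding. For zero-error coding with separate stopping times, the worst case over finite tables is described exactly by $K_1+K_2\le1$. The examples that attain this limit use growing alphabets, and Corollary \ref{cor:dms} shows that the loss in expected length vanishes for a fixed memoryless source with positive conditional entropies.

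Three questions are not settled here. We have not found the worst-case loss in expected length over all sources; Corollary \ref{cor:red} only bounds it by one bit per decoder. Our constructions work on the whole table, and we claim no efficient implementation. Finally, the order used in Lemma \ref{lem:fix} needs exactly two families of lines, and we do not know whether $K_1+K_2+K_3\le1$ suffices for three decoders.

\appendix
\section{Proof of Theorem \ref{th:long}}

Each decoder will learn its length from a header. The header is masked by a string that depends on that decoder's line, so that the other decoder sees nearly uniform bits and can use them as data. A related device, reserving random regions of the code space for each length, appears in \cite{Bau}.

Put
\[
h=\lceil\log(16/\delta)\rceil,\qquad d=l-4h,\qquad D=2^d.
\]
The hypothesis gives $l\ge\frac12\log L+6h$, and so
\begin{equation}\label{eq:D}
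D\ge4^h\sqrt L\ge256\sqrt L/\delta^2.
\end{equation}

\subsection{Format of the stream}

The first $d$ bits name one of $D$ \emph{bins}. The rest consists of four-bit frames. Each frame holds, in this order, two bits of a \emph{body}, one bit of a header $u_1$ and one bit of a header $u_2$. Headers have $L$ bits and are continued with zeros.

For $i\ge l$, let the first $i$ bits of the stream contain $b(i)$ body bits and $h_j(i)$ bits of $u_j$. Then
\begin{gather}
d+h_1(i)+h_2(i)+b(i)=i,\label{eq:sum}\\
\lfloor(i-d)/4\rfloor\le h_j(i)\le b(i),\qquad 2^{b(i)}\ge4^h\ge256/\delta^2.\label{eq:b}
\end{gather}

For a $j$-line $v$, let $n_{v,i}$ be the number of its cells with $l_j=i$. For each $i$ with $n_{v,i}>0$, choose a set $U_{v,i}$ of words of length $h_j(i)$, of size
\begin{equation}\label{eq:U}
|U_{v,i}|=\Bigl\lceil\frac{n_{v,i}\,2^{h_j(i)-i}}{1-\delta/2}\Bigr\rceil.
\end{equation}
We require these sets to be disjoint, with a prefix-free union, for each $v$. Kraft's inequality permits this, because
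\[
\sum_i|U_{v,i}|\,2^{-h_j(i)}\le\frac{1-\delta}{1-\delta/2}+\sum_{i\ge l}2^{-\lfloor(i-d)/4\rfloor}
\le1-\frac\delta2+8\cdot2^{-h}\le1.
\]

Give every line $v$ and bin $t$ an independent uniform \emph{mask} $\xi_{v,t}\in\{0,1\}^L$. An \emph{option} of a cell $c$ is a triple $(t,u_1,u_2)$ such that, for $j=1,2$, the string $u_j\oplus\xi_{v,t}$ begins with a word of $U_{v,i}$. Here $v$ is the $j$-line of $c$ and $i=l_j(c)$. For each $j$, the option belongs to the \emph{group}
\[
\bigl(v,\ i,\ t,\ u_1|_{h_1(i)},\ u_2|_{h_2(i)}\bigr),
\]
whose \emph{capacity} is $2^{b(i)}$. So every option belongs to exactly two groups.

It suffices to choose one option per cell so that no group exceeds its capacity. The groups then partition every line, and Lemma \ref{lem:split} with $M=2$ supplies bodies whose $b(i)$-prefixes are distinct within each group. To check that this gives a rateless code, take two cells of a $j$-line with lengths $i\le i'$.
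\begin{itemize}
\item If their bins differ, their streams differ within the first $d$ bits.
\item If their bins agree and $i<i'$, their headers $u_j$ differ within the first $h_j(i)$ bits. This is because they have the same mask and the sets $U_{v,\cdot}$ form a prefix code.
\item If their bins agree and $i=i'$, they differ in their groups or in the first $b(i)$ bits of their bodies.
\end{itemize}
In every case, the streams differ within the first $i$ bits.

\subsection{A fractional choice of options}

For each cell and each bin, spread weight $1/D$ evenly over the options of that cell with that bin. The \emph{load} of a group is the total weight of its options.

Fix a column $v$, a length $i$ occurring in it, and a bin $t$. Write $b=b(i)$. A group $(v,i,t,s_1,s_2)$ has load zero unless $s_1$, with the mask removed, lies in $U_{v,i}$. In that case its load is
\[
\Lambda(s_2)=\frac1{D|U_{v,i}|}\sum_c\pi_c(s_2).
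\]
The sum runs over the $n_{v,i}$ cells of $v$ with $l_1=i$, and $\pi_c(s_2)\in[0,1]$ is the fraction of the headers $u_2$ allowed for $c$ in bin $t$ that begin with $s_2$.

The variable $\pi_c(s_2)$ depends only on the mask of the row of $c$ in bin $t$, and its mean is $2^{-h_2(i)}$. Distinct cells of $v$ lie in distinct rows, so these variables are independent. By \eqref{eq:sum} and \eqref{eq:U}, we have $\Ex\,\Lambda(s_2)\le(1-\delta/2)2^b$. Lemma \ref{lem:prob}(a), applied to $D\Lambda(s_2)$, gives
\[
\Pr\bigl\{\Lambda(s_2)>(1-\delta/4)2^b\bigr\}\le\ee^{-\delta^2D2^b/32}.
\]
Call $t$ \emph{bad} for $(v,i)$ if this event occurs for some $s_2$. There are at most $2^b$ strings $s_2$. By \eqref{eq:D} and \eqref{eq:b},
\[
\Pr\{t\text{ is bad for }(v,i)\}\le2^b\ee^{-\delta^2D2^b/32}\le\ee^{-\delta^2D2^b/64}\le\ee^{-4D}.
\]
The same definitions and bounds apply to rows, with the two headers exchanged.

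Say that a line $v$ \emph{fails} if, for some $i$, more than $\delta D/16$ bins are bad for $(v,i)$. Different bins use independent masks. By \eqref{eq:D},
\[
\Pr\{v\text{ fails}\}\le L\,2^D\ee^{-\delta D^2/4}\le L\,\ee^{-\delta D^2/8}\le L\,\ee^{-3L}.
\]
Whether $v$ fails depends only on the masks of the other lines that meet $v$ in a cell. Every line has at most $2^L$ cells. So this event shares masks with the failure events of at most $4^L$ lines, $v$ included. Since $\ee\cdot L\,\ee^{-3L}\cdot4^L\le1$, Lemma \ref{lem:prob}(b) gives masks for which no line fails. Fix such masks.

For each cell $c$, discard the bins that are bad for its column and $l_1(c)$, or for its row and $l_2(c)$. This removes weight at most $\delta/8$. Rescale the remaining weights of $c$ to have sum $1$. A group in a bad bin now has load zero. By \eqref{eq:b}, every other group has load at most
\begin{equation}\label{eq:load}
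\frac{1-\delta/4}{1-\delta/8}\,2^{b(i)}\le(1-\delta/8)\,2^{b(i)}\le2^{b(i)}-32.
\end{equation}

\subsection{Rounding}

We use the method of Beck and Fiala \cite{BF}. Call an option \emph{floating} if its weight lies strictly between $0$ and $1$. Suppose there are $m>0$ floating options. Keep all other weights fixed, and require the total weight to stay unchanged in
\begin{itemize}
\item each cell that has a floating option, and
\item each group that has at least five floating options.
\end{itemize}
A cell with a floating option has at least two, because its weights sum to $1$. Each option lies in two groups. So there are at most $m/2+2m/5<m$ linear equations in the $m$ floating weights. Move along a nonzero solution of the homogeneous system until a floating weight first reaches $0$ or $1$, and repeat.

At the end, every cell has exactly one option of weight $1$. The load of a group is unchanged while it has at least five floating options, and it grows by at most $4$ afterwards. By \eqref{eq:load}, no group exceeds its capacity. This proves Theorem \ref{th:long}. \qed

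\end{document}
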